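# The nonlinear critical time step of an undamped elastic body bouncing on penalty springs is zero, with or without model order reduction

Claude

*Autonomous unpublished manuscript*

Time steps for explicit contact simulations are selected by linear stability theory, which also predicts that Galerkin reduced-order models (ROMs) tolerate steps at least as large as their full-order models. This work asks whether such steps keep the energy of the nonlinear scheme bounded. We consider an arbitrary undamped linear elastic finite element model with one rigid translation, bouncing under gravity on frictionless penalty springs. We first prove that, for all but countably many steps below the linear limit, the central difference method has a solution whose energy grows quadratically in time. The same holds for the implicit trapezoidal rule and for every Galerkin ROM that retains the translation. Next, we treat generic models, which include all models with one spring. At these steps, the fraction of initial states of energy at most $E$ that are amplified beyond any prescribed multiple of $E$ tends to one as $E\to\infty$. We further show that no Runge–Kutta, Runge–Kutta–Nyström or dissipative generalized-$\alpha$ method of order at least two has a positive critical time step for a bouncing point mass. Finally, we show that Galerkin projection can lower the critical time step of a damped model from a positive value to zero, and we give a damping condition under which stability is inherited.

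## 1. INTRODUCTION

The step size of an explicit crash or drop simulation is computed from the largest eigenvalue of the linearized model. For penalty contact, the contact stiffness is included in this eigenvalue [2, 3]. Bach, Song, Erhart and Duddeck [1] proved that the resulting critical time step cannot decrease under Galerkin projection, and they derived the corresponding step for hyper reduced models. Related step selection has since been developed for reduced flow models [4]. The analysis in [1] ends with the warning that linearization may be inadequate for contact, so that further limits on the step can arise. The aim of this work is to find these limits.

The long-time energy estimates for symplectic methods [5] do not help, because they require smooth forces. Explicit contact schemes have been analyzed and compared on impacting bars [6, 7], and energy drift well below the linear limit has been observed in fragmentation simulations with penalty contact [8]. Energy growth of the trapezoidal rule in particular nonlinear examples has been known since Hughes [9]. The central difference recurrence for a scalar bilinear spring was studied by Lagarias and Rains [10], who found unbounded orbits for some parameters and invariant circles for others. These results leave open whether a sufficiently small safety factor stabilizes a given structure.

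We prove that it never does for the undamped drop problems defined in section 2. Every such model, whatever its mesh, elastic moduli and penalty stiffnesses, has an unbounded numerical solution at all but countably many steps below the linear limit (theorem 1). For generic models, amplification by any prescribed factor is typical at high energy (theorem 2). We know of no earlier result of either kind for an arbitrary given structure. Theorem 3 shows, for a point mass, that higher order and the usual algorithmic damping do not remove the instability. Theorems 4 and 5 show that the comparison between full and reduced models in [1] can fail for the nonlinear scheme, and give a condition that restores it.

The mechanism resembles Fermi acceleration of a ball on a moving table [11, 12]. Here the floor is at rest, and the time grid supplies the forcing. Section 3 uses the idea of the anti-integrable limit [13], and section 4.3 uses averaging along expanding curves as in [14]. The main new ingredient for theorem 2 is that a piecewise linear impact map cannot conserve any substitute for the energy (lemma 4). The instability results concern a fixed step and large energies. They are consistent with convergence for fixed data on a finite time interval.

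**Notation.**
Matrices are bold capitals. The step is $h=\Delta t$, superscripts count steps, and $t_\pm=\max(\pm t,0)$. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants. In sections 2–4, constants may depend on the model, the method and $h$.

## 2. NUMERICAL INTEGRATION OF THE DROP PROBLEM

### 2.1. Full-order, reduced-order and hyper reduced models

**Definition.** *(Drop problem)*
*A drop problem is a system $\mathbf M\ddot x=-\nabla U(x)$ with*

$$
U(x)=\tfrac12x^T\mathbf Kx+g\,\phi_0^T\mathbf Mx+\tfrac12\sum_j\kappa_j(-\nu_j^Tx-d_j)_+^2+\text{const}. \tag{1}
$$

*Here $\mathbf M$ is symmetric positive definite, $\mathbf K$ is symmetric positive semi-definite with kernel spanned by $\phi_0$, $\phi_0^T\mathbf M\phi_0=1$, and $g>0$. There are finitely many springs, at least one, with $\kappa_j>0$, $d_j\in\mathbb R$ and $\nu_j^T\phi_0=1$.*

Thus $\phi_0$ is the vertical translation of a guided body of unit mass, and $\nu_j^Tx+d_j$ is the height of contact point $j$. We choose the constant so that $\min U=0$. The energy $H=\frac12v^T\mathbf Mv+U(x)$, with $v=\dot x$, is conserved and has compact sublevel sets. All exact solutions are therefore bounded.

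A Galerkin ROM whose basis $\mathbf V$ contains $\phi_0$ in its range is again a drop problem. So is its hyper reduction by non-negative element and spring weights (ECSW [15]), provided that a spring is retained and no further zero-energy mode appears. The results for drop problems cover all three kinds of model.

Let $\phi_1,\dots,\phi_m$ be $\mathbf M$-orthonormal elastic modes, with frequencies $\omega_i>0$. The case $m=0$ is allowed. Mode $i$ is *silent* if $\nu_j^T\phi_i=0$ for all $j$.

**Definition.** *(Generic drop problem)*
*A drop problem is generic if the modes can be chosen so that those which are not silent have distinct frequencies and satisfy*

$$
\sum_jN_j\kappa_j\,\nu_j^T\phi_i\ne0\quad\text{for all integers }N_j\ge0\text{, not all zero}. \tag{2}
$$

Every problem with one spring is generic, since each eigenspace has a basis in which at most one mode is not silent. With several springs, simple frequencies and all $\nu_j^T\phi_i\neq0$, condition (2) holds for almost all penalty stiffnesses. Only theorem 2 requires genericity.

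### 2.2. Central difference and Newmark methods

With $f^n=-\mathbf M^{-1}\nabla U(x^n)$ and $\beta\ge0$, consider

$$
x^{n+1}=x^n+hv^n+h^2\big[(\tfrac12-\beta)f^n+\beta f^{n+1}\big],\qquad v^{n+1}=v^n+\tfrac h2(f^n+f^{n+1}). \tag{3}
$$

The choice $\beta=0$ is the central difference method, and $\beta=\frac14$ is the trapezoidal rule. We call $h>0$ *admissible* if $(1-4\beta)h^2\omega_i^2<4$ for all $i$. Every step below the usual linear limit is admissible. For $\beta\ge\frac14$, every step is admissible.

**Definition.** *(Nonlinear critical time step)*
*A method is stable at the step $h$ if every numerical solution has bounded energy $H^n$. Its nonlinear critical time step is the supremum of all $h_1\ge0$ such that it is stable for every $h\in(0,h_1)$.*

### 2.3. Modal equations

As in [16], put $y^n=x^n-\beta h^2f^n$ and $u^n=v^n-\frac h2f^n$. This change of variables is bi-Lipschitz, because $U$ is convex with Lipschitz gradient. It turns (3) into

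$$
u^{n+1}=u^n+hf^n,\qquad y^{n+1}=y^n+hu^{n+1}. \tag{4}
$$

Use modal coordinates, so that $\mathbf M=\mathbf I$, and write $y=(z,q)\in\mathbb R\times\mathbb R^m$. Let $\mathbf N$ have the columns $\nu_j$, and define

$$
\mathbf D=(\mathbf I+\beta h^2\mathbf K)^{-1},\qquad \mathbf D\nu_j=(1,b_j),\qquad \mathbf W=\operatorname{diag}(\kappa_j^{-1})+\beta h^2\mathbf N^T\mathbf D\mathbf N .
$$

Substituting $x=y+\beta h^2f$ gives $f=\mathbf D(-\mathbf Ky-g\phi_0+\mathbf N\lambda)$, where the spring forces $\lambda$ solve

$$
\lambda\ge0,\quad \gamma+\mathbf W\lambda\ge0,\quad \lambda^T(\gamma+\mathbf W\lambda)=0,\qquad \gamma_j=z+b_j\cdot q+d_j-\beta h^2g. \tag{5}
$$

Since $\mathbf W$ is positive definite, $\lambda$ is a continuous, piecewise linear, positively homogeneous function of $\gamma$, and $|\lambda|\asymp|\gamma_-|$. For $\beta=0$, it is simply $\lambda_j=\kappa_j(-\gamma_j)_+$.

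For admissible $h$, define $h\Omega_i\in(0,\pi)$ and $\sigma_i>0$ by

$$
2-2\cos h\Omega_i=\frac{h^2\omega_i^2}{1+\beta h^2\omega_i^2},\qquad \sigma_i=\frac h{\sin h\Omega_i}.
$$

Let $p$ be the rigid component of $u$. Define $w_i\in\mathbb C$ at step $n$ by $q_i^n=\operatorname{Re}w_i$ and $q_i^{n-1}=\operatorname{Re}(\mathrm e^{-\mathrm ih\Omega_i}w_i)$. In the state $Y=(z,p,w)$, one step consists of a kick and then a drift:

$$
\begin{aligned}
p&\leftarrow p+h\Big(\sum_j\lambda_j-g\Big), & w_i&\leftarrow w_i-\mathrm i\,h\sigma_i\sum_j\lambda_jb_{ji},\\
z&\leftarrow z+hp, & w_i&\leftarrow \mathrm e^{\mathrm ih\Omega_i}w_i .
\end{aligned}\tag{6}
$$

This map is invertible and preserves volume. Moreover,

$$
1+H\asymp1+p^2+|w|^2+z_++z_-^2 . \tag{7}
$$

Indeed, the analogous estimate in the variables $(x,v)$ follows from (1), the two sets of variables differ by $O(|f|)$, and $|f|^2$ is bounded by a multiple of either side of (7). In particular, $1+H^{n+1}\le C(1+H^n)$.

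### 2.4. Regular time steps

An *itinerary* is a finite sequence of sets of springs, not all empty. Put $g=d_j=0$. At each step of the itinerary, set $\lambda_{\mathcal A}=-\mathbf W_{\mathcal{AA}}^{-1}\gamma_{\mathcal A}$ on the prescribed set $\mathcal A$, and set the other forces to zero. This defines a linear map $\mathbf L:(y,u)\mapsto(y',u')$. It is symplectic, since each step has the form (4) with a symmetric stiffness matrix. Let $p'$ be the rigid component of $u'$.

**Definition.** *(Regular time step)*
*An admissible step is regular if the following conditions hold.*

- *The number $2\pi$ and the distinct values among the $h\Omega_i$ are rationally independent.*
- *For every itinerary, $\partial p'/\partial z\ne0$.*
- *If the problem is generic, then $\partial p'/\partial q_i\ne0$ for every itinerary and every mode that is not silent.*

**Lemma 1.** *(Exceptional steps)*
*All but countably many admissible steps are regular.*

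*Proof.* We have $h\Omega_i=\Theta(h\omega_i)$, where $\Theta$ is analytic and $\Theta(0)=0$. It is not a polynomial, because $\cos\Theta$ is a nonconstant rational function. Suppose an integer relation $\sum_in_i\Theta(h\omega_i)=2\pi n_0$, taken over distinct frequencies, holds for uncountably many $h$. Then it holds identically. Hence $n_0=0$ and $\sum_in_i\omega_i^k=0$ for infinitely many $k$, which forces all $n_i=0$.

For a fixed itinerary, the entries of $\mathbf L$ are rational in $h$. If spring $j$ occurs $N_j$ times, then as $h\to0$,

$$
p'-p=-h\sum_jN_j\kappa_j\Big(z+\sum_i\nu_j^T\phi_i\,q_i\Big)+O(h^2).
$$

The required derivatives are therefore nonzero rational functions of $h$. Each has finitely many zeros, and there are countably many itineraries. □

## 3. SOLUTIONS WITH UNBOUNDED ENERGY

**Theorem 1.** *(Instability of every drop problem)*
*For every drop problem, every $\beta\ge0$ and every regular step, the scheme (3) has a solution with $H^n\asymp n^2$ as $n\to\infty$. In particular, its nonlinear critical time step is zero.*

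The proof distinguishes whether the springs excite an elastic mode.

### 3.1. Bodies with a mode that is not silent

We construct a vibrating body that touches the floor for exactly one step per bounce, always near the extreme phase of its vibration.

*Choice of contact point.* Let $\langle b,b'\rangle=\sum_i\sigma_ib_ib_i'$. Number the springs so that $b_1\neq0$ has the largest norm for this inner product, and put $\mathcal J=\{j:b_j=b_1\}$. With $\mathbf C_t=\operatorname{diag}(\cos\Omega_it)$, define

$$
\Gamma_j(t)=\langle b_1,b_1-\mathbf C_tb_j\rangle
=\tfrac12\|b_1-\mathbf C_tb_j\|^2+\tfrac12\big(\|b_1\|^2-\|\mathbf C_tb_j\|^2\big)\ge0 .
$$

For $t\in h\mathbb Z\setminus\{0\}$, regularity gives $|\cos\Omega_it|<1$. Consequently,

$$
\Gamma_j(t)>0\quad\text{for }t\in h\mathbb Z,\text{ unless }t=0\text{ and }j\in\mathcal J. \tag{8}
$$

We seek a solution in which only the springs in $\mathcal J$ act, at grid times $0=t_0<t_1<\cdots$, with total impulses $J_k=h\sum_j\lambda_j$. Write $\tau_k=t_{k+1}-t_k$ and $w_i=\sigma_ib_{1i}\zeta_i$. By (6), the values of $\zeta_i$ just before the kicks must obey

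$$
\zeta_{i,k+1}=\mathrm e^{\mathrm i\Omega_i\tau_k}(\zeta_{i,k}-\mathrm iJ_k). \tag{9}
$$

The springs in $\mathcal J$ have the same vector $\nu_j$. Their equations $\gamma_j+(\mathbf W\lambda)_j=0$ give $\lambda_j=\kappa_jJ_k/(h\sum_{l\in\mathcal J}\kappa_l)+O(1)$, which is positive for large $J_k$. They also fix the height at $t_k$ as

$$
z_k=-\sum_i\sigma_ib_{1i}^2\operatorname{Re}\zeta_{i,k}-c_1J_k+c_2, \tag{10}
$$

with constants $c_1,c_2$. Between kicks, $z$ is the parabola

$$
z(t)=z_k+\frac{z_{k+1}-z_k}{\tau_k}(t-t_k)+\frac g2(t-t_k)(t_{k+1}-t). \tag{11}
$$

It satisfies (6) exactly if its slope jumps by $J_k$ at $t_k$, that is, if

$$
J_k=\frac g2(\tau_{k-1}+\tau_k)+\frac{z_{k+1}-z_k}{\tau_k}-\frac{z_k-z_{k-1}}{\tau_{k-1}},\qquad k\ge1. \tag{12}
$$

For $k=0$, the jump condition only determines the initial velocity.

*Choice of times.* We will choose $A\ge3$ large, and then $\Lambda$ large. Put

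$$
\rho=\sqrt{1+A^{-2}},\qquad J_k^*=\Lambda\rho^k,\qquad \delta=(1-\rho^{-1})/A .
$$

Let $\zeta^*$ solve (9) with impulses $J_k^*$ and $\zeta^*_{i,0}=-A\Lambda$. Modes of equal frequency have equal $\zeta_i^*$. By Kronecker's theorem, any sufficiently long run of consecutive grid times gives phases that are $\delta$-dense in the torus of distinct frequencies. We can therefore choose successively $\tau_k\in h\mathbb N$ with

$$
\Big|\frac g2\tau_k-\frac{\rho}{1+\rho}J_k^*\Big|\le C_A,\qquad |\arg(-\zeta^*_{i,k+1})|\le\delta\quad\text{for all }i. \tag{13}
$$

Here and below, $C_A$ denotes constants independent of $k$ and $\Lambda$. Let $E_k=\max_i|\zeta_{i,k}^*/J_k^*+A|$. Since $|A+\mathrm i|=\rho A$, equations (9) and (13) give $E_{k+1}\le E_k/\rho+A\delta$. Hence $E_k\le1$ for all $k$.

*Correction of the impulses.* Keep these times and $\zeta_{i,0}=-A\Lambda$. Write $J_k=J_k^*+\Delta_k$, with $\Delta_0=0$. After substitution of (9) and (10), equation (12) is an affine fixed point equation for $\Delta\in\ell^\infty$.

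Its constant term has norm at most $C_A$. This follows from (13), since $|z_k|\le C_AJ_k^*$ when $\Delta=0$. A perturbation $\Delta$ changes $z_k$ by at most $C(k+1)\|\Delta\|_\infty$. The linear part therefore has norm at most $\sup_kC(k+2)/(\Lambda\rho^k)$, which is below $\frac12$ for large $\Lambda$. We obtain a solution with $\|\Delta\|_\infty\le C_A$. Enlarging $\Lambda$ gives

$$
|J_k-J_k^*|\le\tfrac12J_k^*,\qquad |\zeta_{i,k}+AJ_k^*|\le2J_k^* . \tag{14}
$$

*Absence of other contacts.* Consider a grid time $t_k+t\geq0$ whose nearest kick time is $t_k$. For large $\Lambda$, (11) and (13) give $z(t_k+t)-z_k\ge|t|J_k^*/8$. By (14), the amplitude $\zeta_i$ at this time differs from $-AJ_k^*\mathrm e^{\mathrm i\Omega_it}$ by at most $4J_k^*$. Together with (10), this yields

$$
\gamma_j(t_k+t)\ge J_k^*\big(|t|/8+A\,\Gamma_j(t)-C_0\big).
$$

We also have $|\mathbf W\lambda|\le C_1J_k^*$ at the kick. Neither $C_0$ nor $C_1$ depends on $A$, provided that $\Lambda$ is large in terms of $A$.

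Only finitely many $t\in h\mathbb Z$ satisfy $|t|/8\le C_0+C_1$. By (8), we can fix $A$ so that the bracket exceeds $C_1$ except when $t=0$ and $j\in\mathcal J$. Then (5) holds at every step, so we have an exact solution of the scheme.

By (7), its energy on $[t_k,t_{k+1}]$ is comparable to $\rho^{2k}$. Since $t_k\asymp\rho^k$ for $k\ge1$, this proves theorem 1 when some mode is not silent.

### 3.2. Rigid bodies

For later use, we treat the scalar equation $\ddot z=f(z)$ with a more general method. It has stages $X$, an optional memory vector $r$, and constant real coefficients:

$$
\begin{aligned}
X&=z\mathbf 1+hv\,c+\mathbf Gr+h^2\mathbf Af(X), & r^+&=\mathbf Rr+h^2\mathbf Bf(X),\\
z^+&=z+hv+h^2\bar\alpha^Tf(X), & v^+&=v+h\alpha^Tf(X).
\end{aligned}\tag{15}
$$

Here $f$ acts componentwise, and $\mathbf 1$ is the vector of ones. We assume that $\mathbf R$ has spectral radius below one and that the second-order conditions hold:

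$$
\alpha^T\mathbf 1=1,\qquad \alpha^Tc=\bar\alpha^T\mathbf 1=\tfrac12. \tag{16}
$$

Let $f_0(z)=\kappa z_-$ with $\kappa>0$. Consider the numerical solution for $f_0$ that starts as $z=s-t$, $v=-1$, $r=0$ at large negative times $t\in h\mathbb Z$. If it eventually leaves the floor for good with positive velocity, denote this velocity by $e(s)$. This is the numerical coefficient of restitution.

**Lemma 2.** *(Repeated amplification)*
*Let $f$ be Lipschitz, equal to $-g$ for large $z$, and such that $f-f_0$ is bounded. Assume that the stage equations for $f$ and $f_0$ are explicit or are contractions. Suppose $e$ is defined and exceeds one on $[s_1,s_2]$, and $e(s_1)\ne e(s_2)$. Then (15) has a solution whose impacts last a bounded number of steps and whose landing speeds satisfy $1+\eta\le P_{k+1}/P_k\le C$ for some $\eta>0$.*

*Proof.* By (16), a numerical flight lies on an exact parabola. Let $T$ and $P$ be the time and speed at which this parabola descends through $z=0$. Call a continuous arc of solutions a *$\Lambda$-arc* if, at a given landing, $T$ runs from one end of $nh+[s_1,s_2]$ to the other within this interval, for some integer $n$, while $P=\Lambda+O(1)$ and the incoming memory is $O(1)$.

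By compactness, the impacts for $f_0$ with $s\in[s_1,s_2]$ take place within a fixed block of steps. Choose the block to begin and end far above the floor. After division of the state by $\Lambda$, the force is $f(\Lambda z)/\Lambda$, which tends uniformly to $f_0$. Uniformly on a $\Lambda$-arc, the next landing therefore has

$$
P'=\Lambda\big(e(T-nh)+o(1)\big),\qquad T'=nh+2P'/g+O(1)
$$

as $\Lambda\to\infty$. For large $\Lambda$, the last error bound depends only on the block. During the flight, the memory decays to $O(1)$.

Since $e(s_1)\neq e(s_2)$, the time $T'$ varies by at least a fixed multiple of $\Lambda$. Some subarc thus traverses an interval $n'h+[s_1,s_2]$. On it, $P'$ varies by $O(1)$, so it is a $\Lambda'$-arc with $1+2\eta\le\Lambda'/\Lambda\le C$. Starting with a large $\Lambda$, we obtain nested compact arcs of initial states. Any point of their intersection gives the solution. □

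To finish the proof of theorem 1, suppose all modes are silent and set $w=0$. Scheme (4) is an explicit instance of (15), with $f=\sum_j\lambda_j-g$. The force $f_0$ is obtained by putting $g=d_j=0$.

Every incoming solution for $f_0$ leaves the floor. Otherwise the convex sequence $z^n$ would remain negative and be nonincreasing, and its second differences would stay above a positive constant, which is impossible. Thus $e$ is continuous and piecewise affine. Its slopes are derivatives $\partial p'/\partial z$, which are nonzero. There is consequently an interval on which $e$ is nonconstant and different from one. If $e<1$ there, reversing time and rescaling gives an interval with the values $1/e>1$.

Lemma 2 now applies. The $k$-th flight has energy comparable to $P_k^2$ and occurs at times comparable to $P_k$. The bound $1+H^{n+1}\le C(1+H^n)$ extends the estimate $H^n\asymp n^2$ to the impact steps. □

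## 4. ENERGY AMPLIFICATION FOR TYPICAL INITIAL STATES

The solutions of section 3 require carefully selected impact phases. We now show that large amplification also occurs without this selection. In sections 4.1–4.3, the problem is generic, it has no silent modes, and $h$ is regular.

### 4.1. Impact map

Multiplying the state by $\varepsilon>0$ replaces $g,d_j$ by $\varepsilon g,\varepsilon d_j$. High energies thus correspond to $\varepsilon\to0$. For

$$
\xi=(P,s,a)\in\mathcal X=(0,\infty)\times(\mathbb R/h\mathbb Z)\times\mathbb C^m
$$

and $\varepsilon\ge0$, consider the free motions

$$
z(t)=\mp P(t-s)-\tfrac12\varepsilon g(t-s)^2,\qquad w_i(t)=\mathrm e^{\mathrm i\Omega_i(t-s)}a_i .
$$

We call $\xi$ the *landing data* for the upper sign and the *take-off data* for the lower sign. At a fixed grid time, $p=\dot z+\varepsilon gh/2$, and the Jacobian of $\xi\mapsto Y$ has modulus $P$. Volume therefore induces the measure $d\mu=P\,dP\,ds\,da$.

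The flow

$$
\Phi^\tau(P,s,a)=\big(P,\ s+\tau,\ (\mathrm e^{\mathrm i\Omega_i\tau}a_i)_i\big)
$$

preserves $\mu$. A flight with take-off data $\xi'$ has landing data $\Phi^{2P'/(\varepsilon g)}\xi'$. Let $\Pi$ denote averaging over $s$ and over the arguments of all $a_i$. It is an orthogonal projection in $L^2(\mu)$. By regularity and the Kronecker–Weyl theorem, the time averages of a continuous function $F$ along $\Phi$ converge to $\Pi F$, uniformly on compact sets.

Call a state $Y$ *smooth* if $\lambda$, as a function of the state and of $\varepsilon\ge0$, is linear near $(Y,0)$. All states outside finitely many hyperplanes are smooth. For $\varepsilon=0$, each $\xi$ determines a solution arriving from infinity. Let $\mathcal D$ be the set of $\xi$ for which this solution has only smooth states and eventually leaves with take-off data $S\xi\in\mathcal X$. Let $\mathcal D_\infty$ be the set for which $p^n\to\infty$.

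**Lemma 3.** *(Impact map)*
*The complement of $\mathcal D\cup\mathcal D_\infty$ is a null set. The set $\mathcal D$ is open and invariant under the scalings $(P,s,a)\mapsto(\ell P,s,\ell a)$, $\ell>0$. The map $S$ is smooth, injective and measure preserving, and the derivative of its component $P'$ along $\Phi$ never vanishes. On each compact subset of $\mathcal D$, the impact for small $\varepsilon>0$ takes a bounded number of steps and defines an injective, measure preserving map $S_\varepsilon$, with $S_\varepsilon\to S$ in $C^1$.*

*Proof.* For $\varepsilon=0$, the sequence $p^n$ is nondecreasing. If it is bounded, the impulses are summable and $w$ is bounded. A positive limit means that the body leaves. A negative limit is impossible, since $z\to-\infty$ would produce unbounded forces.

If the limit is zero, then $z$ is nonincreasing and bounded below, so the forward orbit is bounded. The states whose forward orbits stay in a given ball form a forward invariant set of finite volume. By the Poincaré recurrence theorem, almost all of them are recurrent. An incoming state with $p=-P$ and $p^n\to0$ is not recurrent, so this case has measure zero. Solutions that meet a nonsmooth state also form a null set.

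Near a point of $\mathcal D$, all contact takes place in a fixed block of steps, and the map across this block is linear in $(Y,\varepsilon)$. This gives openness, smoothness and $C^1$ convergence. Scale invariance follows from homogeneity. Injectivity and preservation of $\mu$ follow from the corresponding properties of (6).

Finally, for $\varepsilon=0$, applying $\Phi^\tau$ raises the incoming motion by $P\tau$ and leaves $p$ and $w(t)$ unchanged. The derivative of $P'$ along $\Phi$ is therefore $P\,\partial p'/\partial z\ne0$. □

### 4.2. Absence of collision invariants

An impact of the differential equation conserves the energy, which is a function of the rigid speed and the modal amplitudes. The discrete impact conserves no comparable function.

**Lemma 4.** *(No collision invariant)*
*Let $F\in L^2(\mu)$ satisfy $\Pi F=F$. Suppose that, almost everywhere, $F=F\circ S$ on $\mathcal D$ and $F=0$ outside $\mathcal D$. Then $F=0$.*

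*Proof.* The function $F$ depends only on $P$ and the $|a_i|$. Define $\tilde F(Y)$ by evaluating it at $|p|$ and the $|w_i|$. Then $\tilde F$ is independent of $z$ and invariant under the rotations $\mathbf Q_\theta:w_i\mapsto\mathrm e^{\mathrm i\theta_i}w_i$.

Fix a point of $\mathcal D$. On a neighbourhood $\mathcal O$ of a corresponding incoming state, the impact is the linear map $\mathbf L$ of one itinerary, and $\tilde F=\tilde F\circ\mathbf L$. Hence the distributional derivative of $\tilde F$ along the *constant* vector $Z=\mathbf L^{-1}\partial_z$ vanishes on $\mathcal O$.

Since $\mathbf L$ preserves the form $dy\wedge du$, the contraction of this form with $Z$ is $dp'$. The velocity components of $Z$ are therefore $-\partial p'/\partial z$ and $-\partial p'/\partial q_i$. By regularity, the $p$-component of $Z$ and all its modal components $Z_i\in\mathbb C$ are nonzero.

Take a ball with closure in $\mathcal O$. By rotation invariance, the derivative of $\tilde F$ along $\mathbf Q_\theta Z$ vanishes on this ball for all small $\theta$. Varying one angle at a time, the differences $(\mathrm e^{\mathrm i\theta_i}-1)Z_i$ span each modal plane over $\mathbb R$. Together with $Z$ and $\partial_z$, they span the state space. Thus $\tilde F$ is almost everywhere constant on the ball.

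It follows that $F$ is almost everywhere constant on each component of $\mathcal D$. Each component is open and invariant under scaling, so it has infinite measure. Since $F\in L^2(\mu)$, all these constants vanish. □

### 4.3. Phase averaging during long flights

The map from one landing to the next is

$$
T_\varepsilon\xi=\Phi^{2P'/(\varepsilon g)}(S_\varepsilon\xi),
$$

where $P'$ is the first component of $S_\varepsilon\xi$. On the compact sets of lemma 3, it is injective and preserves $\mu$.

Let $\chi:\mathcal X\to[0,1]$ be continuous with compact support in $\mathcal D$. Put $F_0^\varepsilon=F_0=1$ and

$$
F_{N+1}^\varepsilon=\chi\cdot(F_N^\varepsilon\circ T_\varepsilon),\qquad F_{N+1}=\chi\cdot\big((\Pi F_N)\circ S\big),
$$

with both products set to zero outside the support of $\chi$. The functions $F_N$ are continuous. They describe a process in which all phases are drawn afresh before each impact.

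**Lemma 5.** *(Random phase limit)*
*For each $N\ge1$, $\int F_N^\varepsilon\,d\mu\to\int F_N\,d\mu$ as $\varepsilon\to0$.*

*Proof.* We prove the following statement by induction on $N\geq0$. If curves $c_\varepsilon:[0,\ell]\to\mathcal X$ converge in $C^1$ to $t\mapsto\Phi^t\xi$ along a sequence $\varepsilon\to0$, then

$$
\int_0^\ell F_N^\varepsilon(c_\varepsilon(t))\,dt\to\int_0^\ell F_N(\Phi^t\xi)\,dt. \tag{17}
$$

For fixed $\ell$, a subsequence argument shows that this statement is automatically uniform for $\xi$ in compact sets. The case $N=0$ is trivial.

For $N+1$, it suffices to integrate over finitely many disjoint closed intervals on which $\Phi^t\xi\in\mathcal D$, because $\chi$ has compact support in $\mathcal D$. On each interval, let $\tau(t)=2P'(t)/(\varepsilon g)$ be the flight time after the impact of $c_\varepsilon(t)$. By lemma 3, $\varepsilon\,d\tau/dt$ converges uniformly to a continuous function without zeros.

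Fix $L>0$. Cut the interval into pieces on which $\tau$ varies by exactly $L$, leaving a remainder of length $O(\varepsilon)$. Each piece also has length $O(\varepsilon)$. On it, $\chi(c_\varepsilon)$ is constant up to $o(1)$, and $dt/d\tau$ is constant up to a factor $1+o(1)$. Parametrized by $\tau$, its image under $T_\varepsilon$ is $O(\varepsilon)$-close in $C^1$ to an orbit segment of $\Phi$ of length $L$. All these segments lie in one compact set.

By induction, the mean of $F_N^\varepsilon$ on the image differs by $o(1)$ from the mean of $F_N$ on the segment. The latter differs from $(\Pi F_N)(S\Phi^t\xi)$, for any $t$ in the piece, by at most $\eta_L+o(1)$, where $\eta_L\to0$ as $L\to\infty$. Sum over the pieces, let $\varepsilon\to0$, and then let $L\to\infty$. This proves (17).

Finally, take $c_\varepsilon(t)=\Phi^t\xi$ and $\ell=1$, and integrate over $\xi$. Invariance of $\mu$ and dominated convergence give the result. □

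### 4.4. Amplification theorem

**Theorem 2.** *(Typical energy amplification)*
*Consider a generic drop problem, $\beta\ge0$ and a regular step. For every $R>1$ and $\eta>0$, there are $C$ and $E_0$ such that, for all $E\ge E_0$, the solutions of (3) satisfy*

$$
\frac{\operatorname{vol}\{(x^0,v^0):\ H^0\le E,\ \ H^n\le RE\text{ for all }0\le n\le C\sqrt E\}}{\operatorname{vol}\{(x^0,v^0):\ H^0\le E\}}\le\eta .
$$

For the differential equation, this ratio equals one. A flight with rigid-body energy of order $E$ takes of the order of $\sqrt E$ steps, so the time horizon corresponds to a fixed number of such flights.

*Proof.* Silent modes decouple and contribute a non-negative quadratic term to $H$. The set $\{H\le E\}$ lies between the products of the sublevel sets of the two subsystems at the levels $E/2$ and $E$, and these products have comparable volumes. We may therefore discard the silent modes.

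Scale the state by $\varepsilon=E^{-1/2}$. By (7), the denominator becomes a volume comparable to $1/\varepsilon$. The condition $H\le RE$ implies

$$
p^2+|w|^2+\varepsilon z_++z_-^2\le R' \tag{18}
$$

for a constant $R'$. There are constants $C_R,z_R$ such that every state satisfying (18) and $z>z_R$ is in free flight, with landing data in

$$
\mathcal K=\{P<C_R,\ |a|<C_R\}.
$$

The open set $\mathcal K$ has finite measure. The states satisfying (18) and $z\le z_R$ have volume $O(1)$ and are negligible.

Define $\bar F_0=1$ and $\bar F_{N+1}=1_{\mathcal K\cap\mathcal D}\cdot((\Pi\bar F_N)\circ S)$. These functions decrease to a limit $F\in L^2(\mu)$ with $F=1_{\mathcal K\cap\mathcal D}\cdot((\Pi F)\circ S)$. Hence

$$
\|F\|^2=\int_{S(\mathcal K\cap\mathcal D)}(\Pi F)^2\,d\mu\le\|\Pi F\|^2\le\|F\|^2 .
$$

Equality forces $\Pi F=F$ and $F=0$ outside $S(\mathcal K\cap\mathcal D)$. Since $S$ is injective, $F=F\circ S$ holds on $\mathcal D\setminus\mathcal K$ as well as on $\mathcal D\cap\mathcal K$. Lemma 4 gives $F=0$. Given $\delta>0$, we can thus fix $N\geq1$ with $\int\bar F_N\,d\mu<\delta$.

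Choose compact sets $\mathcal C\subset\mathcal K\cap\mathcal D$ and $\mathcal C_\infty\subset\mathcal K\cap\mathcal D_\infty$ such that the remainder $\mathcal R=\mathcal K\setminus(\mathcal C\cup\mathcal C_\infty)$ has measure below $\delta/N$. Choose $\chi=1$ on $\mathcal C$, with support in $\mathcal K\cap\mathcal D$. Then $F_N\le\bar F_N$.

By compactness and continuous dependence, a landing in $\mathcal C_\infty$ violates (18) within a bounded number of steps when $\varepsilon$ is small. Flights with data in $\mathcal K$ last $O(1/\varepsilon)$ steps. Hence, for a sufficiently large $C$, a solution that starts above $z_R$ and satisfies (18) for $C/\varepsilon$ steps falls into one of two cases.

- Its first $N$ landings lie in $\mathcal C$. By lemma 5, the corresponding first landing data have measure at most $\int F_N^\varepsilon\,d\mu<2\delta$ for small $\varepsilon$.
- For some $0\le k<N$, its first $k$ landings lie in $\mathcal C$ and the next lies in $\mathcal R$. Since $T_\varepsilon$ is injective and preserves measure, these data have total measure at most $N\mu(\mathcal R)<\delta$.

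Each landing datum in $\mathcal K$ accounts for at most $2C_R/(\varepsilon gh)+1$ states of its flight. The initial states in question therefore have volume at most $C_R'\delta/\varepsilon+O(1)$, with $C_R'$ independent of $\delta$. Taking $\delta$ small proves the theorem. □

## 5. OTHER TIME INTEGRATION METHODS

The form (15)–(16) contains every Runge–Kutta and Runge–Kutta–Nyström method of order at least two, explicit or implicit, and hence the Bathe method. After a linear change of variables that separates the decaying roots, it also contains the Houbolt method and the second-order generalized-$\alpha$ methods with $\rho_\infty<1$.

**Theorem 3.** *(Order barrier)*
*Apply a method (15)–(16), with $\mathbf R$ of spectral radius below one, to the bouncing mass $\ddot z=z_--g$, $g>0$. There are an integer $l\ge1$ and constants $C,h_0>0$ such that the method has a solution with unbounded energy whenever*

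$$
0<h<h_0,\qquad |\sin(\pi^2l/h)|\ge Ch. \tag{19}
$$

*The steps in $(0,h_1)$ excluded by (19) have measure $O(h_1^2)$ as $h_1\to0$. In particular, the nonlinear critical time step is zero.*

*Proof.* We expand $e(s)$ for $f_0(z)=z_-$ and $s\in[0,h]$. In this proof, constants are independent of $h$ and $s$, and $H_0=\frac12(v^2+z_-^2)$.

The exact motion is $z=-\sin(t-s)$ on $[s,s+\pi]$ and is affine outside this interval. On the time interval $[-1,\pi+1]$, the numerical solution is bounded and $r=O(h^2)$. The local error is $O(h^3)$, except at $O(1)$ steps near the two crossings, where it is $O(h^2)$. The global error is therefore $O(h^2)$. In particular, $e$ is defined and continuous for small $h$.

The powers of $\mathbf R$ decay geometrically, and $f_0(z)$ changes by $O(h)$ per step. Thus

$$
r=h^2(\mathbf I-\mathbf R)^{-1}\mathbf B\mathbf 1\,f_0(z)+O(h^3),\qquad X=z\mathbf 1+hv\,c+h^2f_0(z)\,\hat c+O(h^3)
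$$

for a constant vector $\hat c$.

Fix $C_0>2(1+\max|c_i|)$. Steps with $z>C_0h$ leave $H_0$ unchanged. At steps with $z<-C_0h$, all stages are in contact, and (16) gives

$$
\begin{aligned}
z^+&=z+hv-\tfrac12h^2z-h^3(\bar\alpha^Tc)\,v+O(h^4),\\
v^+&=v-hz-\tfrac12h^2v+h^3(\alpha^T\hat c)\,z+O(h^4).
\end{aligned}
$$

The change of $H_0$ is a constant times $h^3zv$, plus $O(h^4)$. Since $\int_0^\pi\sin t\cos t\,dt=0$, these steps contribute $O(h^3)$ in total.

At each of the remaining $O(1)$ steps, $z=O(h)$ and $v=\mp1+O(h^2)$. The change of $H_0$ is

$$
hv\Big[\sum_i\alpha_if_0(z+c_ihv)-\int_0^1f_0(z+thv)\,dt\Big]+O(h^3).
$$

Introduce the Peano kernel and its periodization,

$$
k(\theta)=\sum_i\alpha_i(c_i-\theta)_+-\int_0^1(t-\theta)_+\,dt,\qquad \Psi(\theta)=\sum_{n\in\mathbb Z}k(\theta-n).
$$

The quadrature is exact on affine functions, so the Lipschitz function $k$ has compact support. Up to $O(h^3)$, step $n$ contributes $-h^2k(s/h-n)$ at entry and $h^2k((s+\pi)/h-n)$ at exit. Hence

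$$
e(s)=1+h^2\Big[\Psi\Big(\frac{s+\pi}h\Big)-\Psi\Big(\frac sh\Big)\Big]+O(h^3). \tag{20}
$$

Away from the points $c_i+\mathbb Z$, we have $\Psi''=-1$. Thus $\Psi$ is nonconstant and has a Fourier coefficient $\hat\Psi(l)\ne0$ with $l\ge1$. As a function of $s/h$, the bracket in (20) has mean zero, and its $l$-th Fourier coefficient has modulus $2|\hat\Psi(l)\sin(\pi^2l/h)|$. Its positive and negative parts each have mean at least half this number.

Under (19), with $C$ large, $e$ therefore takes values above and below one. By continuity, there is an interval satisfying the hypotheses of lemma 2.

The excluded steps lie in intervals of length $O(n^{-3})$ around the points $\pi l/n$. Summing their lengths gives the measure bound. □

Schemes that construct their contact forces from an exact discrete energy balance, such as [17], are not of the form (15).

## 6. INFLUENCE OF DAMPING AND OF THE REDUCED BASIS

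### 6.1. Structural damping

Add the damping force $a_2\mathbf K\dot x$, $a_2>0$, with the half-step lag used in [1]. In modal coordinates, the central difference scheme becomes

$$
u^{n+1}=u^n-h\big(a_2\mathbf Ku^n+\nabla U(x^n)\big),\qquad x^{n+1}=x^n+hu^{n+1}. \tag{21}
$$

In this section, $H^n=\frac12|u^n|^2+U(x^n)$, with $u^n=(x^n-x^{n-1})/h$.

**Theorem 4.** *(Galerkin projection can destroy stability)*
*Consider a drop problem with one spring and at least one mode that is not silent, and let $a_2>0$. There are $h_1,C>0$ such that all solutions of (21) with $h<h_1$ satisfy $H^n\le C(1+H^0)$ for all $n$. However, its Galerkin ROM with $\mathbf V=\phi_0$ has an unbounded solution for all but countably many $h>0$.*

*Proof.* The ROM is an undamped point mass, so the second claim follows from theorem 1.

For the first claim, let $U_c(x)=U(x)-\frac12x^T\mathbf Kx$ and $\bar u^n=\frac12(u^n+u^{n+1})$. Define

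$$
\hat H^n=\tfrac12|u^n|^2+\tfrac12x^n\cdot\mathbf Kx^{n-1}-\tfrac{ha_2}4\,u^n\cdot\mathbf Ku^n+\tfrac12\big(U_c(x^n)+U_c(x^{n-1})\big).
$$

Then $\hat H^n=H^n+O(h)(1+H^n)$. For small $h$, the quantity $1+H^n$ changes by a factor $1+O(h)$ per step. Multiplying (21) by $\bar u^n$ gives

$$
\hat H^{n+1}-\hat H^n=-ha_2\,\bar u^n\cdot\mathbf K\bar u^n+\tfrac12\big[U_c(x^{n+1})-U_c(x^{n-1})-2h\nabla U_c(x^n)\cdot\bar u^n\big]. \tag{22}
$$

Call $n$ a contact step if the spring is compressed at one of the steps $n-1,n,n+1$. The bracket in (22) is $O(h^2)(1+H^n)$ at contact steps and vanishes otherwise.

We claim that there are $c>0$ and $H_*\ge1$ such that, for small $h$, every contact step with $n\ge1/h$ and $H^n\ge H_*$ satisfies

$$
h\sum_{|l-n|\le1/h}\bar u^l\cdot\mathbf K\bar u^l\ge cH^n . \tag{23}
$$

Otherwise, take counterexamples with $h\to0$ and $H^n\to\infty$ in which the left side is $o(H^n)$. Shift step $n$ to time zero and divide the solutions by $\sqrt{H^n}$. Because of the contact, the rescaled states at time zero are bounded. They are also bounded away from zero. A subsequence converges on $[-1,1]$ to a nonzero solution of

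$$
\ddot z=\lambda,\qquad \ddot q_i+a_2\omega_i^2\dot q_i+\omega_i^2q_i=\lambda b_i,\qquad \lambda=\kappa(z+b\cdot q)_-,
$$

where $b_i=\nu_1^T\phi_i$. This solution has $\dot q\equiv0$ and $(z+b\cdot q)(0)\le0$.

Since $b\ne0$, the force $\lambda$ is constant. If it were positive, $z$ would be constant, contradicting $\ddot z=\lambda$. Hence $\lambda=0$ and $q=0$. Now $z$ is affine and non-negative on $[-1,1]$, with $z(0)\le0$. It vanishes identically, which is a contradiction. This proves (23).

Sum (22) over a run of steps $n_1,\dots,n_2$ on which $H^n\ge H_*$. By (23), the errors from contact steps at distance more than $1+1/h$ from both ends total at most $O(h)$ times the dissipation. For small $h$, they are absorbed by it. The other errors total $O(h)(H^{n_1}+H^{n_2})$. Consequently, $H^{n_2}\le2H^{n_1}$. A maximal run begins either at step zero or with energy at most $3H_*$, which proves the bound. □

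Projection removes the modes that dissipate the impact energy. It thereby lowers the nonlinear critical time step to zero, although it does not increase the largest eigenvalue.

### 6.2. Damping of the complete internal force

The comparison in [1] can be restored if the damping uses the complete tangent stiffness, including contact. Consider

$$
\mathbf M\frac{x^{n+1}-2x^n+x^{n-1}}{h^2}+a_2\frac{\nabla U(x^n)-\nabla U(x^{n-1})}h+\nabla U(x^n)=0. \tag{24}
$$

The following Lyapunov argument is of a type familiar from momentum methods in convex optimization [18].

**Theorem 5.** *(A stability condition inherited by Galerkin ROMs)*
*Let $U$ be convex, with $\min U=0$, a Lipschitz gradient, and $\nabla^2U\preceq\mu_{\max}\mathbf M$ almost everywhere, where $\mu_{\max}>0$. All solutions of (24) have bounded energy if*

$$
h<\sqrt{a_2^2+4/\mu_{\max}}-a_2\qquad\text{and}\qquad h\le2a_2 . \tag{25}
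$$

*Every Galerkin ROM satisfies these hypotheses, after a constant is subtracted from its potential, with the same or a smaller $\mu_{\max}$.*

*Proof.* Take $\mathbf M=\mathbf I$. Put $G^n=h^2\nabla U(x^n)$, $\theta=a_2/h$ and $k=h^2\mu_{\max}$. Condition (25) says that $\theta\ge\frac12$ and $k(1+2\theta)<4$.

The vector $\hat v^n=x^n-x^{n-1}+\theta G^{n-1}$ satisfies $\hat v^{n+1}=\hat v^n-G^n$. The standard inequality for convex functions with Lipschitz gradient [19, Theorem 2.1.5] gives

$$
h^2\big(U(x^n)-U(x^{n-1})\big)\le G^n\cdot(x^n-x^{n-1})-\frac{|G^n-G^{n-1}|^2}{2k}.
$$

For $Q^n=h^2U(x^n)+\frac12|\hat v^{n+1}|^2-\frac14|G^n|^2$, it follows that

$$
Q^n-Q^{n-1}\le\frac{1-2\theta}8|G^n+G^{n-1}|^2+\Big(\frac{1+2\theta}8-\frac1{2k}\Big)|G^n-G^{n-1}|^2\le0 .
$$

Since $|G^n|^2\le2kh^2U(x^n)$ and $k<2$, this bounds the potential energy and the velocity. Convexity and the Hessian bound pass to every subspace. □

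The first condition in (25) is the linear limit of [1] without mass-proportional damping. The second requires damping of first order in $h$, in agreement with theorem 3.

## 7. CONCLUSIONS

For every undamped drop problem, the central difference method and the trapezoidal rule have unbounded solutions at all but countably many admissible steps. No safety factor therefore gives an interval of stable steps, for a full-order model or for a reduced or hyper reduced model of the same form. For generic problems at these steps, amplification by any fixed factor occurs for a fraction of the initial states that tends to one at high energy. For a point mass, the critical time step also vanishes for all second-order methods of the form (15). With damping, the nonlinear critical time step can decrease under Galerkin projection, whereas the sufficient condition (25) is inherited.

The instability proofs assume linear elasticity, a single rigid mode, frictionless linear penalty springs and a constant step. The energies and numbers of bounces they require depend on the step and have not been estimated. The exceptional steps are not classified. Theorem 2 gives arbitrarily large finite amplification, and it remains open whether typical solutions actually diverge.

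[1] C. Bach, L. Song, T. Erhart, F. Duddeck. Stability conditions for the explicit integration of projection based nonlinear reduced-order and hyper reduced structural mechanics finite element models. arXiv:1806.11404; 2018.

[2] T. Belytschko, M. O. Neal. Contact-impact by the pinball algorithm with penalty and Lagrangian methods. *International Journal for Numerical Methods in Engineering.* 1991; 31:547–572.

[3] J. Kopačka, D. Gabriel, R. Kolman, J. Plešek, M. Ulbin. Studies in numerical stability of explicit contact-impact algorithm to the finite element solution of wave propagation problems. COMPDYN; 2013; Kos, Greece.

[4] J. Plana-Riu, H. Rosenberger, B. Sanderse, F. X. Trias. Stable self-adaptive timestepping for Reduced Order Models for incompressible flows. arXiv:2512.04592; 2025.

[5] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration.* Springer; 2nd ed. 2006.

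[6] D. Doyen, A. Ern, S. Piperno. Time-integration schemes for the finite element dynamic Signorini problem. *SIAM Journal on Scientific Computing.* 2011; 33:223–249.

[7] F. Chouly, Y. Renard. Explicit Verlet time-integration for a Nitsche-based approximation of elastodynamic contact problems. *Advanced Modeling and Simulation in Engineering Sciences.* 2018; 5:31.

[8] Stability of Extrinsic Cohesive-Zone Model with Penalty-Based Contact in Explicit Dynamic Fragmentation Simulations. arXiv:2511.14323; 2025.

[9] T. J. R. Hughes. Stability, convergence and growth and decay of energy of the average acceleration method in nonlinear structural dynamics. *Computers & Structures.* 1976; 6:313–324.

[10] J. C. Lagarias, E. Rains. Dynamics of a family of piecewise-linear area-preserving plane maps I–III. *Journal of Difference Equations and Applications.* 2005; 11.

[11] L. D. Pustylnikov. Stable and oscillating motions in nonautonomous dynamical systems II. *Trudy Moskovskogo Matematicheskogo Obshchestva.* 1977; 34:3–103.

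[12] J. De Simoi. Stability and instability results in a model of Fermi acceleration. arXiv:0803.1192; 2008.

[13] S. Aubry, G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D.* 1990; 43:199–219.

[14] D. Dolgopyat. Bouncing balls in non-linear potentials. *Discrete and Continuous Dynamical Systems.* 2008; 22:165–182.

[15] C. Farhat, P. Avery, T. Chapman, J. Cortial. Dimensional reduction of nonlinear finite element dynamic models with finite rotations and energy-based mesh sampling and weighting for computational efficiency. *International Journal for Numerical Methods in Engineering.* 2014; 98:625–662.

[16] R. D. Skeel, G. Zhang, T. Schlick. A family of symplectic integrators: stability, accuracy, and molecular dynamics applications. *SIAM Journal on Scientific Computing.* 1997; 18:203–222.

[17] T. A. Laursen, V. Chawla. Design of energy conserving algorithms for frictionless dynamic contact problems. *International Journal for Numerical Methods in Engineering.* 1997; 40:863–886.

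[18] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization.* 2016; 26:57–95.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer; 2004.
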